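\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\BB{{\mathbb B}}
\def\EE{{\mathbb E}}
\def\G{{\mathcal G}}
\def\U{{\mathcal U}}
\def\Y{{\mathcal Y}}
\def\m{{\mathfrak m}}
\def\eps{\varepsilon}
\def\Prob{\mathsf{Prob}}
\def\supp{\mathsf{supp}}
\def\tr{\operatorname{tr}}

\title{The Resolution Limit of Active Clustering\\ with Overlapping Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
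We consider classes of arbitrary shape which are separated in a latent Euclidean space, but are observed with additive noise, so that they may overlap everywhere. We ask how small the separation can be if $M$ unlabeled points are to determine any given bounded statistic of the labeled data to accuracy $\eps$. For every infinitely divisible noise, the answer is
$$\int_{\log (M\eps^2)}^{\log M}\frac{ds}{n(s)},$$
where $n(s)$ is the lowest frequency at which the modulus of the characteristic function of the noise falls below $e^{-s}$. The upper and lower bounds differ only by constants, in front of the integral and in the argument of $n$, that depend on the dimension alone. Unlabeled data attain the rate of labeled data at every separation if and only if the noise comes from a L\'evy process of bounded variation. Our technique is to construct signed filters which remove the overlap. These filters also give an active learning algorithm which knows neither the supports nor the number of the clusters, and whose number of label queries does not depend on $M$ or $\eps$.
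\end{abstract}

\section{Introduction}

This paper determines when unlabeled data, together with a bounded number of label queries, can replace labeled data in the classification of classes that overlap because of noise. Section~\ref{sec:problem} states the problem, and Section~\ref{sec:motiv} gives an example which suggests the method. Section~\ref{sec:sep} previews the results, Section~\ref{sec:prior} compares them with the literature, and Section~\ref{sec:outline} describes the rest of the paper.

\subsection{Active clustering with overlapping classes}\label{sec:problem}

Cloninger and Mhaskar \cite{CM} proposed to treat classification as a problem of source separation. The data distribution is a sum $\mu^*=\sum_{k=1}^K\mu_k$ with one term for each class. The terms are separated by a localized kernel, using unlabeled data only, and labels are needed merely to name the pieces. The theorems in \cite{CM} cover the support of the data by sets at a positive distance from one another. They therefore need the support of the \emph{observed} data to be disconnected, although overlapping class boundaries are identified there as a main difficulty.

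We study a basic cause of overlap. A latent point $Z$ is drawn from $\mu^*$, whose components have supports at mutual distance at least $\eta$. Its label $Y$ is that of its component. We observe
\begin{equation}\label{model}
X=Z+N,
\end{equation}
where $N$ is independent of $(Z,Y)$ and has a known distribution $\varphi$. The noise may be much larger than $\eta$. All the observed classes $\varphi*\mu_k$ may then have the same support, and $Y$ is not a function of $X$.

Perfect classification is now impossible, so the benchmark is a learner who sees every label. That learner estimates a class proportion, or the error rate of a classifier, to accuracy $\eps$ from about $\eps^{-2}$ points. If $M$ unlabeled points are needed for the same task, then $M\eps^2$ is the number of unlabeled points which replace one label. We wish to know how this number depends on $\eta$, $\eps$ and $\varphi$.

\subsection{Motivation for our approach}\label{sec:motiv}

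Let $\varphi$ have density $e^{-x}$ on $[0,\infty)$, let $0<r<\eta$, and put
$$\psi=\frac{\delta_0-e^{-r}\delta_r}{1-e^{-r}}.$$
Then $\psi*\varphi$ is a probability measure supported on $[0,r]$. Moreover, $\psi$ has the convolution inverse $(1-e^{-r})\sum_{j\ge0}e^{-jr}\delta_{jr}$. Hence convolution with $\psi$ turns the observed classes into measures with disjoint supports. We may cut out one of them and apply $\psi^{-1}$ to recover $\varphi*\mu_k$ exactly. Every step is bounded in the total variation norm. So the missing labels cost only a constant factor in the sample size.

This example rests on the lack of memory of the exponential law. We will see that such a filter exists far more generally, and we will find the cost of approximating it when it does not exist.

\subsection{Separation of measures under noise}\label{sec:sep}

Our only assumption on $\varphi$ is that it is infinitely divisible. This includes the Gaussian, Laplace, Cauchy, Student, logistic, gamma, stable and Poisson laws. We do not require a density, symmetry, moments, or any regular decay of the characteristic function. The results are the following.
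\begin{enumerate}
\item The least separation which can be resolved is given by the integral in the abstract. It plays the role that the Rayleigh limit plays for point sources.
\item The ratio $M\eps^2$ stays bounded at every separation exactly when $\varphi$ has bounded variation. This is also exactly when filters like $\psi$ exist for every $r>0$.
\item The sample size is polynomial in $1/\eps$ exactly when the characteristic function decays at most exponentially.
\item Under a density condition like that in \cite{CM}, the same upper bound is attained when the supports and their number are unknown. The number of label queries and of additional unlabeled points does not depend on $M$ or $\eps$.
\end{enumerate}

\subsection{Relation to prior work}\label{sec:prior}

The approach of \cite{CM} is extended to metric spaces in \cite{MO}, again by separating the support of the observed data. The relative value of labeled and unlabeled samples is studied in \cite{CC} for known class densities with an unknown mixing proportion, and in \cite{SNZ} under a margin condition. The number of labels needed to name the components of a nonparametric mixture is studied in \cite{Dan}.

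Recovering $\mu^*$ itself from \eqref{model} is deconvolution, which has logarithmic rates for Gaussian, Cauchy and other stable noise \cite{Fan}. Koltchinskii \cite{Kol} uses it to find the number of clusters. Linear functionals of the latent density are treated in \cite{BC,Pen}, for univariate noise whose characteristic function has a prescribed decay. Upper bounds for the class proportions follow from these works by choosing a smooth cutoff; for instance, one gets the parametric rate for stable noise of index less than one. Their lower bounds do not impose a gap in the support, and so do not apply here. Trabs \cite{Trabs} studies the deconvolution operator for infinitely divisible laws with polynomially decaying characteristic functions.

The closest work is that of Aragam and Tai \cite{AT}. For Gaussian noise on the line and two well separated intervals, they prove that learning the components takes $(1/\eps)^{\Theta(\log\log(1/\eps))}$ samples. See also \cite{Local} for recent sharp rates in Gaussian mixtures. We treat all infinitely divisible noises, all dimensions, shapes and separations. In particular, we identify the noises for which the cost is superpolynomial.

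The logarithmic integral in Theorem~\ref{thm:bv} is the one in the Beurling--Malliavin multiplier theorem \cite{BM}. We do not use that theorem, since we need a multiplier that is invertible in the algebra of measures. Lemma~\ref{lem:periodic} adapts an idea from Kovrijkine's proof of the Logvinenko--Sereda theorem \cite{Kov}. Bounding a $\chi^2$ divergence by orthogonal polynomials, as in Lemma~\ref{lem:move}, is a standard part of the moment matching method; see \cite{WY}.

\subsection{Outline}\label{sec:outline}

Section~\ref{sec:notation} contains the definitions, and Section~\ref{sec:main} the main theorems. The algorithm is given in Section~\ref{sec:alg}, and particular noises are discussed in Section~\ref{sec:app}. The proofs are in Section~\ref{sec:proofs}, except for one construction which is in Appendix~\ref{sec:appendix}.

\section{Notation and definitions}\label{sec:notation}

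Let $q\ge1$ be an integer and $|\cdot|$ the Euclidean norm on $\RR^q$. For a point or a set $S$, we write $\BB(S,r)$ for the set of points at distance at most $r$ from $S$.

\medskip\noindent\textbf{Constant convention.} \textit{The letters $c,C$ denote positive constants that depend only on $q$ and may change at each occurrence. Constants with a subscript, and the constant $\kappa$ of Lemma~\ref{lem:rank}, also depend only on $q$, but keep their values.}

\subsection{Measures}

Apart from L\'evy measures, all measures are finite and real, and $\|\nu\|$ is the total variation norm. We put $\hat\nu(\xi)=\int e^{i\xi\cdot x}d\nu(x)$. Products, powers, inverses and exponentials of measures are taken with respect to convolution. The image of $\nu$ under $x\mapsto(x,x)$ is denoted by $\nu^\Delta$.

The noise $\varphi$ is infinitely divisible, with Gaussian covariance $\Sigma$ and L\'evy measure $\Lambda$ (see \cite{Sato}):
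$$\hat\varphi(\xi)=\exp\Big(ia\cdot\xi-\tfrac12\,\xi\cdot\Sigma\xi+\int\big(e^{i\xi\cdot x}-1-i\xi\cdot x\,1_{|x|\le1}\big)d\Lambda(x)\Big).$$
We say that $\varphi$ has \textbf{bounded variation} if $\Sigma=0$ and $\int_{|x|\le1}|x|\,d\Lambda<\infty$. This is the classical condition for the paths of the associated L\'evy process to have bounded variation. We write
\begin{equation}\label{ndef}
\omega(\xi)=-\log|\hat\varphi(\xi)|,\qquad \Omega(u)=\max_{|\xi|\le u}\omega(\xi),\qquad n(s)=\inf\{|\xi|:\omega(\xi)>s\},
\end{equation}
with $\inf\emptyset=\infty$ and $1/\infty=0$. Thus $\Omega(u)\le s$ if and only if $u\le n(s)$. The function $n$ is nondecreasing and tends to infinity.

\subsection{Resolution}

\begin{definition}\label{def:res}
The pair $(M,\eps)$ \textbf{resolves} the separation $\eta>0$ if the following holds. Let $S_1,\dots,S_K$ be any compact sets at mutual distance at least $\eta$, and let $g:\RR^q\times\{1,\dots,K\}\to[-1,1]$ be any Borel function. Then there is a possibly randomized estimator $T$, based on $M$ independent copies of $X$ and no labels, such that
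$$\Prob\big(|T-\EE\,g(X,Y)|>\eps\big)\le1/4$$
for every distribution $\mu^*$ of $Z$ on $\bigcup_kS_k$. Here $Y=k$ when $Z\in S_k$. The \textbf{resolution limit} $\eta^*(M,\eps)$ is the infimum of the separations resolved by $(M,\eps)$.
\end{definition}

The estimator may depend on the sets $S_k$, which only strengthens a lower bound. To find unknown sets, we need a density condition.

\begin{definition}\label{def:clustered}
Let $\Y$ be a finite set of labels. The distribution of $(Z,Y)$ is \textbf{$(\eta,\m)$-clustered} if it is a sum of positive measures $\mu_0+\sum_{k=1}^K\mu_k\otimes\delta_{y_k}$, with $y_k\in\Y$, such that:
\begin{enumerate}
\item the sets $S_k=\supp(\mu_k)$, $k\ge1$, are compact, connected, and at mutual distance at least $\eta$;
\item $\mu_k(\BB(z,\eta/10))\ge\m>0$ for $z\in S_k$;
\item $\|\mu_0\|\le\m/100$.
\end{enumerate}
\end{definition}

The remainder $\mu_0$ is otherwise arbitrary, and may fill the gaps. The clusters may have different dimensions, and several of them may share a label.

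\subsection{Localized filters}

\begin{definition}
A measure $\Phi$ on $\RR^q\times\RR^q$ is an \textbf{$(r,\eps)$-filter} if $\|\Phi*\varphi^\Delta-\tau\|\le\eps$ for some measure $\tau$ with these properties: it is supported on $\BB(0,r)\times\RR^q$, it has norm at most $2$, its first marginal is a probability measure, and its second marginal is $\varphi$.
\end{definition}

To apply a filter to a data point $X$, we draw $(U,V)$ independently from $|\Phi|/\|\Phi\|$ and let $\sigma=\pm1$ be the sign of $\Phi$ at $(U,V)$. For every Borel function $G$ with $|G|\le1$,
\begin{equation}\label{filterid}
\Big|\,\EE\big[\|\Phi\|\,\sigma\,G(X+U,X+V)\,\big|\,Z,Y\big]-\int G(Z+u,Z+v)\,d\tau(u,v)\Big|\le\eps .
\end{equation}
So, in signed averages, $X+U$ behaves like a point within distance $r$ of $Z$, while $X+V$ behaves like the original observation. The first reveals the cluster, and the second serves as a labeled example.

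\section{Main theorems}\label{sec:main}

Our first theorem determines the resolution limit. Its constants do not depend on the noise.

\begin{theorem}\label{thm:limit}
Let $\varphi$ be any infinitely divisible distribution on $\RR^q$. If $0<\eps\le c$ and $M\eps^2\ge C$, then
\begin{equation}\label{law}
c\int_{\log(M\eps^2)}^{\log M}\frac{ds}{n(Cs)}\ \le\ \eta^*(M,\eps)\ \le\ C\int_{\log(M\eps^2)}^{\log M}\frac{ds}{n(cs)} .
\end{equation}
The lower bound holds already for estimating the proportion of one of two classes.
\end{theorem}

The next theorem says when unlabeled data are as good as labeled data, up to a constant factor.

\begin{theorem}\label{thm:bv}
For an infinitely divisible $\varphi$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\varphi$ has bounded variation.
\item[(b)] $\int_1^\infty\Omega(u)u^{-2}du<\infty$.
\item[(c)] For every $r>0$ there is an invertible measure $\psi$, with $\|\psi^{-1}\|\le2$, such that $\psi*\varphi$ is a probability measure supported on $\BB(0,r)$.
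\item[(d)] For every $\eta>0$ there is $B$ such that $(M,B/\sqrt M)$ resolves $\eta$ for all $M$.
\item[(e)] For any two disjoint convex bodies $S_1,S_2$ there is $B$ such that, for all $M$, the proportion $\mu^*(S_1)$ can be estimated within $B/\sqrt M$ from $M$ unlabeled points, with probability at least $3/4$, whenever $\mu^*$ lies between $1/2$ and $2$ times the uniform distribution on $S_1\cup S_2$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:poly}
Let $\ell=\limsup_{u\to\infty}\Omega(u)/u\in[0,\infty]$. For every $p>2$,
$$\frac{c\,\ell}{p}\le\limsup_{\eps\to0}\eta^*(\lceil\eps^{-p}\rceil,\eps)\le\frac{C\,\ell}{p-2}.$$
Thus $\eps^{-2-o(1)}$ points suffice at every separation if and only if $\ell=0$. Polynomially many points suffice at every separation if $\ell<\infty$, and at none if $\ell=\infty$.
\end{cor}

Finally, we remove the knowledge of the supports. By Proposition~\ref{prop:filter} below, an $(\eta/10,\m/100)$-filter always exists. We fix one, and denote its norm by $B_0=B_0(\varphi,\eta,\m)$.

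\begin{theorem}\label{thm:active}
Let the distribution of $(Z,Y)$ be $(\eta,\m)$-clustered, $\mathfrak w=\min_{k\ge1}\|\mu_k\|$, and $0<\delta\le1/2$. Let $M,\eps$ be as in Theorem~\ref{thm:limit}, and let $\eta$ exceed the right side of \eqref{law}. Let $\mathcal E$ be a countable family of Borel subsets of $\RR^q\times\Y$ of VC dimension $D$. Given only $\varphi,\eta,\m,M,\eps,\delta$, the algorithm of Section~\ref{sec:alg} uses at most $M+CB_0^2\m^{-2}\log(1/\delta)$ unlabeled points. With probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] it finds exactly $K$ clusters $\G_k$, and $S_k\subseteq\G_k\subseteq\BB(S_k,3\eta/10)$;
\item[(ii)] it queries at most $CB_0^2\mathfrak w^{-2}\log(K/\delta)$ labels, and finds every $y_k$;
\item[(iii)] it returns a discrete signed measure $\widehat P$ such that
$$\sup_{E\in\mathcal E}\big|\widehat P(E)-\Prob((X,Y)\in E)\big|\le 3\|\mu_0\|+C\eps\sqrt{D+\log(1/\delta)} .$$
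\end{enumerate}
\end{theorem}

\begin{rem}
Take for $\mathcal E$ the error sets $\{(x,y):f(x)\ne y\}$ of a family of classifiers. A minimizer of $\widehat P$ then has excess risk at most twice the bound in (iii). When $\mu_0=0$, this is the usual guarantee for $\eps^{-2}$ labeled points.
\end{rem}

\begin{rem}\label{rem:scope}
Definition~\ref{def:res} asks for a guarantee for all separated sets, however large. For sets of a fixed diameter one can sometimes do better, as \cite{AT} shows for Gaussian noise. The examples proving the lower bound in \eqref{law} also need not satisfy Definition~\ref{def:clustered} with a fixed $\m$. In contrast, the obstruction in Theorem~\ref{thm:bv} occurs for nearly uniform measures on two fixed convex bodies.
\end{rem}

\begin{rem}
Infinite divisibility cannot be omitted. For uniform noise on $[-1,1]$ we have $n(s)\le\pi$, so the left side of \eqref{law} tends to infinity as $\eps\to0$. Yet every $\eta>2$ is trivially resolved.
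\end{rem}

\section{Algorithmic considerations}\label{sec:alg}

Put $r=\eta/10$ and $M_0=\lceil CB_0^2\m^{-2}\log(1/\delta)\rceil$. Each of the three stages uses fresh data. The first two use the coarse filter of norm $B_0$. We write $U_j,V_j,\sigma_j$ for the variables which the filter attaches to $X_j$.

\subsection{Finding the clusters}
Using $M_0$ points, form
$$F(x)=\frac{B_0}{M_0}\sum_j\sigma_j1_{|X_j+U_j-x|\le2r},\qquad \G=\{x\in\RR^q:F(x)\ge\m/2\}.$$
Join two points of $\G$ if their distance is at most $3r$. The connected components of this graph are the clusters $\G_k$. Put $\U_k=\BB(\G_k,r)$. This is the thresholding step of \cite{CM}, applied to the filtered data.

\subsection{Querying the labels}
Take $M_0$ new points. Let $I_k=\{j:X_j+U_j\in\U_k\}$, and let $a_k$ be the average of $\sigma_j$ over $I_k$. Draw $\lceil Ca_k^{-2}\log(K/\delta)\rceil$ indices from $I_k$ with replacement, and query their labels. Each drawn index $j$ gives $\sigma_j$ votes to $Y_j$. The label $\hat y_k$ with the most votes is assigned to $\G_k$.

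\subsection{Labeling the remaining points}
Apply to $M$ new points an $(r,\eps^2)$-filter $\Phi$ with $\|\Phi\|\le(M\eps^2)^{1/4}$, which Proposition~\ref{prop:filter} provides. Return
$$\widehat P=\frac{\|\Phi\|}{M}\sum_{j=1}^M\sum_k\sigma_j\,1_{\U_k}(X_j+U_j)\,\delta_{(X_j+V_j,\ \hat y_k)} .$$

\section{Applications}\label{sec:app}

From now on we write
\begin{equation}\label{AtL}
A=\log(M\eps^2),\qquad t=\log(1/\eps^2),\qquad L=A+t=\log M .
\end{equation}

\begin{example}[Laplace noise]
If $\hat\varphi(\xi)=(1+|\xi|^2)^{-1}$, then $n(s)=\sqrt{e^s-1}$, and $c(M\eps^2)^{-C}\le\eta^*\le C(M\eps^2)^{-c}$. For small $\eta$, one label is worth a power of $1/\eta$ unlabeled points, whatever the accuracy.
\end{example}

\begin{example}[Stable noise]
If $\hat\varphi(\xi)=\exp(-|\xi|^\beta)$, then $n(s)=s^{1/\beta}$, and Theorem~\ref{thm:limit} gives the following table. The constants depend on $q$ and $\beta$. In the last column, $\eta$ is small and fixed, and $\eps\to0$.
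\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & order of $\eta^*(M,\eps)$ & unlabeled points needed\\ \hline
$0<\beta<1$ & $\min(A,t)\,A^{-1/\beta}$ & $\eps^{-2}\exp\big(\Theta(\eta^{-\beta/(1-\beta)})\big)$\\
$\beta=1$ (Cauchy) & $\log(L/A)$ & $\eps^{-\Theta(1/\eta)}$\\
$1<\beta\le2$ (Gaussian at $2$) & $t\,L^{-1/\beta}$ & $\exp\big(\Theta((\eta^{-1}\log(1/\eps))^\beta)\big)$
\end{tabular}
\end{center}
Deconvolution has logarithmic rates in all three rows. The separation of classes has a sharp transition at the Cauchy law.
\end{example}

\section{Proofs}\label{sec:proofs}

We collect standard facts in Section~\ref{sec:back}. In Section~\ref{sec:prep} we construct the filters, and also the measures which the noise hides. The theorems are proved in Section~\ref{sec:mainproofs}.

\subsection{Background}\label{sec:back}

For a probability measure $P$ and a signed measure $P'\ll P$ of total mass one, let $\chi^2(P',P)=\int(dP'/dP-1)^2dP$. By Jensen's inequality, this does not increase when the same Markov kernel is applied to both measures. Also, $1+\chi^2$ is multiplicative over product measures, and $\|P'-P\|^2\le\chi^2(P',P)$.

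We use Le Cam's two-point argument in this form. Suppose that the probability measures $\mu^\pm$ on $S_1\cup S_2$ satisfy
\begin{equation}\label{lecam}
|\mu^+(S_1)-\mu^-(S_1)|>2\eps,\qquad\big\|(\varphi*\mu^+)^{\otimes M}-(\varphi*\mu^-)^{\otimes M}\big\|<1 .
\end{equation}
Then no estimator of the class proportion has accuracy $\eps$ with probability $3/4$ under both. In particular, $\eta^*(M,\eps)\ge\mathsf{dist}(S_1,S_2)$.

We also use the Vapnik--Chervonenkis inequality \cite{Tal}. For a family of sets of VC dimension $D$ and $M$ independent samples, with probability at least $1-\delta$, all empirical frequencies are within $C\sqrt{(D+\log(2/\delta))/M}$ of their means. The same holds if each sample carries a sign, as one sees by treating the two signs separately.

\subsection{Preparatory results}\label{sec:prep}

We rank the jumps of the noise by size. For $s>0$, let
$$d(s)=\inf\{r\ge0:\Lambda(|x|>r)\le s\},\qquad v(s)=\tr\Sigma+\int_s^\infty d(s')^2ds' .$$
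Thus $d$ is the decreasing rearrangement of $|x|$ with respect to $\Lambda$. The noise has bounded variation if and only if $\Sigma=0$ and $\int_1^\infty d<\infty$.

Let $\Lambda_s$ be the measure of mass $s$ which equals $\Lambda$ on $\{|x|>d(s)\}$, vanishes on $\{|x|<d(s)\}$, and is a multiple of $\Lambda$ on $\{|x|=d(s)\}$. If $d(s)=0$, the missing mass is put at the origin, where it has no effect on the noise. For $s<s'$, the measure $\Lambda_{s'}-\Lambda_s$ is positive, has mass $s'-s$, and lives on $\{d(s')\le|x|\le d(s)\}$. Finally, put
$$\overline\Omega(u)=u^2\tr\Sigma+\int\min(1,u^2|x|^2)\,d\Lambda=u^2\tr\Sigma+\int_0^\infty\min(1,u^2d(s)^2)\,ds .$$

\begin{lemma}\label{lem:rank}
There is $\kappa>0$ such that $2\kappa\overline\Omega\le\Omega\le2\overline\Omega$ and
\begin{equation}\label{rank}
\frac1{n(4s)}\le\sqrt{\frac{v(s)}s}\le\frac1{n(\kappa s)},\qquad d(s)\le\frac1{n(\kappa s)},\qquad s>0 .
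\end{equation}
If $b_j=2^jb$ with $b>0$, then
\begin{equation}\label{hardy}
\sum_{j=0}^J\frac{b_j}{n(4b_j)}\le4\sum_{j=0}^{J-1}b_jd(b_j)+4\sqrt{b_Jv(b_J)} .
\end{equation}
If $\Sigma=0$, this also holds with $J=\infty$ and without the last term.
\end{lemma}

\begin{proof}
We have $\omega(\xi)=\frac12\xi\cdot\Sigma\xi+\int(1-\cos\xi\cdot x)\,d\Lambda$, which gives $\Omega\le2\overline\Omega$. The average of $1-\cos\xi\cdot x$ over $|\xi|\le u$ is at least $c\min(1,u^2|x|^2)$, and that of $\xi\cdot\Sigma\xi$ is $u^2\tr\Sigma/(q+2)$. This gives the reverse inequality and defines $\kappa$.

If $u^2v(s)\le s$, then $\overline\Omega(u)\le s+u^2v(s)\le2s$, so $u\le n(4s)$. If $u\le n(\kappa s)$ is finite, then $\overline\Omega(u)\le s/2$. This forces $ud(s)<1$, and hence $u^2v(s)\le\overline\Omega(u)\le s$. So \eqref{rank} holds.

By \eqref{rank}, $b_j/n(4b_j)\le\sqrt{b_jv(b_j)}$. Also $\sqrt{v(b_j)}\le\sqrt{v(b_J)}+\sum_{i=j}^{J-1}\sqrt{b_i}\,d(b_i)$. Multiply by $\sqrt{b_j}$, sum over $j$, and use $\sum_{j\le i}\sqrt{b_j}\le4\sqrt{b_i}$. The case $J=\infty$ is the same.
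\end{proof}

For a finite positive measure $\nu$, let $\mathsf e(\nu)=\exp(\nu-\|\nu\|\delta_0)$ be the compound Poisson law. It is invertible, with $\|\mathsf e(\nu)^{-1}\|\le e^{2\|\nu\|}$. The idea of the next lemma is that a Poisson tail is smaller than the reciprocal of this bound. So each block of jumps can be truncated by a filter close to $\delta_0$.

\begin{lemma}\label{lem:trunc}
Let $b\ge2$, $b_j=2^jb$, and let $J\ge0$ be an integer. There is an invertible measure $\psi$, with $\|\psi\|\le2e^{2b}$ and $\|\psi^{-1}\|\le2$, such that $\rho=\psi*\varphi$ is a probability measure and
$$\rho(|x|>r)\le2q\,e^{-2b_J},\qquad\text{where}\quad r=C\sum_{j=0}^J\frac{b_j}{n(\kappa b_j)} .$$
If $\varphi$ has bounded variation, one can instead have $\rho$ supported on the ball of radius $12\int_{b/2}^\infty d(s)\,ds$ about $0$.
\end{lemma}

\begin{proof}
Write $\varphi=\delta_{a'}*\mathsf e(\Lambda_b)*\prod_{j<J}\varphi_j*\gamma$, where $\varphi_j=\mathsf e(\Lambda_{b_{j+1}}-\Lambda_{b_j})$. Here $\gamma$ has mean zero, and consists of the Gaussian part and the remaining jumps.

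The law $\varphi_j$ is that of a sum of jumps of size at most $d(b_j)$, whose number is Poisson with mean $b_j$. This number exceeds $6b_j$ with probability at most $e^{(e-1)b_j-6b_j}\le e^{-4b_j}$. Let $\rho_j$ be the law of the sum conditioned on there being at most $6b_j$ jumps, and let $\psi_j=\rho_j*\varphi_j^{-1}$. Then
$$\|\psi_j-\delta_0\|\le\|\rho_j-\varphi_j\|\,\|\varphi_j^{-1}\|\le2e^{-2b_j}.$$
These numbers sum to less than $0.04$, so $\|\prod_{j<J}\psi_j-\delta_0\|<1/2$. Hence
$$\psi=\delta_{-a'}*\mathsf e(\Lambda_b)^{-1}*\prod_{j<J}\psi_j$$
satisfies the two norm bounds, and $\rho=\prod_{j<J}\rho_j*\gamma$.

The measure $\prod_{j<J}\rho_j$ lives in the ball of radius $6\sum_{j<J}b_jd(b_j)$. For finite $u\le n(\kappa b_J)$, \eqref{rank} gives $ud(b_J)\le1$ and $u^2v(b_J)\le b_J$. Since $e^y-1-y\le y^2$ for $|y|\le1$, each coordinate satisfies $\int e^{\pm ux_i}d\gamma\le e^{u^2v(b_J)}\le e^{b_J}$. By Markov's inequality, $\gamma(|x|>3\sqrt q\,b_J/u)\le2qe^{-2b_J}$. Together with \eqref{rank}, this proves the first assertion.

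If $\varphi$ has bounded variation, the factorization holds with $J=\infty$ and without $\gamma$, as a weak limit. The product of the $\psi_j$ converges in norm. Then $\rho=\prod_j\rho_j$ lives in the ball of radius $6\sum_jb_jd(b_j)\le12\int_{b/2}^\infty d$.
\end{proof}

\begin{lemma}\label{lem:tofilter}
If $\|\psi^{-1}\|\le2$ and $\rho=\psi*\varphi$ is a probability measure, then $\Phi=\psi^\Delta*(\delta_0\otimes\psi^{-1})$ is an $(r,4\rho(|x|>r))$-filter for every $r$, and $\|\Phi\|\le2\|\psi\|$.
\end{lemma}

\begin{proof}
The measure $\Phi*\varphi^\Delta=\rho^\Delta*(\delta_0\otimes\psi^{-1})$ has marginals $\rho$ and $\varphi$, and norm at most $2$. Its restriction to $\{|u|>r\}$ has norm at most $2\rho(|x|>r)$. Take for $\tau$ its image under $(u,v)\mapsto(u1_{|u|\le r},v)$.
\end{proof}

\begin{prop}\label{prop:filter}
Let $A,t\ge C$ and $r>C\int_A^{A+t}ds/n(cs)$. Then there is an $(r,e^{-t})$-filter of norm at most $e^{A/4}$.
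\end{prop}

\begin{proof}
First let $t\le c_1A$, and let $W\le n(c_1A)$ be finite. Then $\overline\Omega(W)\le c_1A/(2\kappa)$. Lemma~\ref{lem:band} gives a $(Ct/W,e^{-t})$-filter of norm at most $\exp(C(\overline\Omega(W)+t))$. We fix $c_1\le1$ so small that this is at most $e^{A/4}$. This case follows because $t/n(c_1A)\le\int_A^{A+t}ds/n(c_1s/2)$.

Now let $t>c_1A$. Use Lemmas~\ref{lem:trunc} and~\ref{lem:tofilter} with $b=A/16$ and the least $J\ge0$ such that $b_J\ge t$. The filter has norm at most $4e^{A/8}\le e^{A/4}$, error at most $8qe^{-2t}\le e^{-t}$, and radius at most $C\int_{b/2}^{b_J}ds/n(\kappa s)$. Since $\max(b,t)\le b_J\le\max(b,2t)$, the increasing affine map of $[A,A+t]$ onto $[b/2,b_J]$ has slope in $[1/2,C]$. It sends $s$ to a number at least $s/32$. So the radius is at most $C\int_A^{A+t}ds/n(\kappa s/32)$.
\end{proof}

For fixed $t$, the integral tends to $0$ as $A\to\infty$. Hence $(r,\eps)$-filters exist for all $r,\eps>0$.

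We turn to the lower bounds. The first lemma shows that jumps of the noise can conceal a displacement of mass. We use the polynomials
$$p_k(z)=\sum_{i=k}^{2k-1}\binom{2k-1}{i}z^i(1-z)^{2k-1-i}.$$
They satisfy $p_k(z)+p_k(1-z)=1$. They contain only the powers $z^k,\dots,z^{2k-1}$, and the absolute values of their coefficients sum to at most $8^k$.

\begin{lemma}\label{lem:move}
Let $w_i$ be finitely many compactly supported probability measures with $\sum_i\lambda_iw_i\le\Lambda$. Let $k_i$ be integers with $1\le k_i\le\lambda_i/400$, and put $\nu=\prod_ip_{k_i}(w_i)$. Then
$$\nu(\RR^q)=1,\qquad\|\nu\|\le8^{\sum k_i},\qquad\chi^2(\nu*\varphi,\varphi)\le\exp\Big(\sum_ie^{-k_i}\Big)-1 .$$
Every point of $\supp(\nu)$ is a sum containing, for each $i$, between $k_i$ and $2k_i$ points of $\supp(w_i)$.
\end{lemma}

\begin{proof}
Only the $\chi^2$ bound needs proof. Since $\prod_i\mathsf e(\lambda_iw_i)$ is a factor of $\varphi$, the law $\varphi$ is the image under a Markov kernel of independent Poisson counts with means $\lambda_i$. The same kernel gives $\nu*\varphi$ if the law of the $i$-th count is replaced by the signed sequence with generating function $p_{k_i}(z)e^{\lambda_i(z-1)}$. It suffices to show that this replacement has $\chi^2$ divergence at most $e^{-k_i}$. We drop the index $i$.

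Let $h_l$ be the density, with respect to the Poisson law, of the sequence with generating function $(z-1)^le^{\lambda(z-1)}$. These are the Charlier polynomials: $\sum_ls^lh_l(j)/l!=e^{-s}(1+s/\lambda)^j$. The Poisson expectation of the product of this series at $s$ and at $s'$ is $e^{ss'/\lambda}$. So the $h_l$ are orthogonal, with $\EE h_l^2=l!/\lambda^l$. Now $p_k(z)=1+\sum_{l=k}^{2k-1}\alpha_l(z-1)^l$ with $\sum|\alpha_l|\le8^k$. The divergence is therefore
$$\sum_l\alpha_l^2\,l!/\lambda^l\le64^k(2k/\lambda)^k\le(0.32)^k\le e^{-k},$$
as required.
\end{proof}

The second lemma constructs a periodic function with a gap whose spectrum avoids a given set.

\begin{lemma}\label{lem:periodic}
Let $T\ge1$ be an integer, and let $G=-G\subset\ZZ$ satisfy $G\cap(G+T)=\emptyset$. Put $a=1/100$. There is a real $2\pi$-periodic function $p$, with $\|p\|_2\le e^{CT}$, whose Fourier coefficients vanish on $G$, such that $p(\theta)=1$ for $|\theta|\le a/2$ and $p(\theta)=0$ for $a/2<|\theta|\le a$.
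\end{lemma}

\begin{proof}
Let $I=[-a,a]$, $f\in L^2(I)$, and $F(y)=\int_If(\theta)e^{-iy\theta}d\theta$. By Parseval's identity,
$$E:=\sum_{k\in\ZZ}|F(k)|^2=\int_\RR|F|^2,\qquad\int_\RR|F^{(j)}|^2\le a^{2j}E .$$
Cut $\RR$ into half-open intervals $I'$ of length $2T$ with integer endpoints. Each contains at least $T$ integers outside $G$. Interpolate $F$ at $T$ of them by a polynomial of degree less than $T$. The Lebesgue constant on $I'$ is at most $\sum_{i=1}^T(2T)^{T-1}/((i-1)!(T-i)!)\le(4e)^T$. By the Hermite--Genocchi formula, the remainder is at most $((2T)^T/T!)\sup_{I'}|F^{(T)}|$. Hence
$$\sup_{I'}|F|\le(4e)^T\max_{k\in(I'\cap\ZZ)\setminus G}|F(k)|+(2e)^T\sup_{I'}|F^{(T)}| .$$
We also have $\sup_{I'}|F^{(T)}|^2\le\int_{I'}(2|F^{(T)}|^2+|F^{(T+1)}|^2)$. Summing over the intervals gives
$$E\le4T(4e)^{2T}\sum_{k\notin G}|F(k)|^2+12T(2ea)^{2T}E .$$
The last coefficient is less than $1/2$. So $\sum_{k\notin G}|F(k)|^2\ge e^{-CT}E$.

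Let $P$ be the orthogonal projection onto the frequencies outside $G$. We have shown that the self-adjoint operator $f\mapsto(Pf)|_I$ on $L^2(I)$ is at least $e^{-CT}$ times the identity. Solve $(Pf)|_I=1_{[-a/2,a/2]}$, and take $p=Pf$. It is real because $G=-G$.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:mainproofs}

We use the notation \eqref{AtL}. The hypotheses of Theorem~\ref{thm:limit} say that $A,t\ge C$. We first prove two lower bounds for $\eta^*=\eta^*(M,\eps)$ under these hypotheses.

\begin{prop}\label{prop:low1}
$\eta^*\ge c\,t/n(16L)$.
\end{prop}

\begin{proof}
We may assume that $n(16L)<\infty$. Choose $\xi^*$ with $\omega(\xi^*)>16L$ and $|\xi^*|\le2n(16L)$. Let $T=\lfloor c_2t\rfloor\ge1$, with $c_2$ small, and put
$$\xi_0=\xi^*/T,\qquad G=\{k\in\ZZ:\omega(k\xi_0)\le4L\}.$$
Since $2\omega(\xi)=|\Sigma^{1/2}\xi|^2+\int|1-e^{i\xi\cdot x}|^2d\Lambda$, the function $\sqrt\omega$ is even and subadditive. So $k,k+T\in G$ would imply $\omega(\xi^*)\le16L$. Thus Lemma~\ref{lem:periodic} applies, and gives a function $p$. As $0\in G$, its positive and negative parts $p^\pm$ have the same mean $h$, and $a/(2\pi)\le h\le e^{CT}$.

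Let $Q$ be a cube with an edge parallel to $\xi_0$, whose side is a multiple of $2\pi/|\xi_0|$. Define probability measures
$$d\mu^\pm(x)=\frac{p^\pm(\xi_0\cdot x)1_Q(x)}{h|Q|}\,dx .$$
Let $S_1$ be the set of $x\in Q$ with $\mathsf{dist}(\xi_0\cdot x,2\pi\ZZ)\le a/2$, and $S_2$ the set of $x\in Q$ where this distance is at least $a$. Both measures live on $S_1\cup S_2$, and $\mathsf{dist}(S_1,S_2)\ge aT/(2|\xi^*|)\ge ct/n(16L)$. If $c_2$ is small enough, then
$$\mu^+(S_1)-\mu^-(S_1)=a/(2\pi h)>2e^{-t/2}=2\eps .$$

The convolution of $\varphi$ with $p(\xi_0\cdot x)$ is $\tilde p(\xi_0\cdot x)$, where the $k$-th Fourier coefficient of $\tilde p$ is that of $p$ times $\hat\varphi(-k\xi_0)$. Hence $\|\tilde p\|_2\le e^{-4L}\|p\|_2$. The measure $\varphi*(\mu^+-\mu^-)$ differs in norm from $\tilde p(\xi_0\cdot x)1_Q(x)\,dx/(h|Q|)$ by at most
$$\int\frac1{h|Q|}\int|p(\xi_0\cdot x)|\,|1_Q(x)-1_Q(x+y)|\,dx\,d\varphi(y).$$
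This tends to $0$ as $Q$ grows, by dominated convergence. So for large $Q$ and small $c_2$, we have $\|\varphi*(\mu^+-\mu^-)\|\le e^{CT-4L}\le M^{-3}$. The $M$-fold products then differ by at most $M^{-2}$, and \eqref{lecam} holds.
\end{proof}

\begin{prop}\label{prop:low2}
Let $C_0=3200q$ and $b_j=2^jC_0A$. If $b_J\le t$, then $\eta^*\ge c\sum_{j=1}^Jb_jd(b_j)$.
\end{prop}

\begin{proof}
The $2q$ cones $\Gamma=\{x:x\cdot \mathbf e\ge|x|/\sqrt q\}$, where $\mathbf e$ is a signed coordinate vector, cover $\RR^q$. For each $j<J$ with $d(b_{j+1})>0$, some cone has mass $\lambda_j\in[b_j/(2q),b_j]$ for the measure $\Lambda_{b_{j+1}}-\Lambda_{b_j}$. Assign $j$ to such a cone. Keep only the indices assigned to one cone $\Gamma$, chosen so that they carry at least a fraction $1/(2q)$ of $\sum_{j<J}b_jd(b_{j+1})$. We may assume that this sum is positive.

Apply Lemma~\ref{lem:move} with $\lambda_jw_j=(\Lambda_{b_{j+1}}-\Lambda_{b_j})|_\Gamma$ and $k_j=\lfloor\lambda_j/400\rfloor$. Then $k_j\ge b_j/(1600q)=2^{j+1}A$, so
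$$\chi^2(\nu*\varphi,\varphi)\le4e^{-2A},\qquad\|\nu\|\le8^{t/400}\le1/(6\eps).$$
On $S_2=\supp(\nu)$ we have $x\cdot\mathbf e\ge q^{-1/2}\sum_j k_jd(b_{j+1})\ge c\sum_{j=1}^Jb_jd(b_j)$. Let $S_1=\{0\}$ and
$$\mu^-=\frac12\delta_0+\frac{|\nu|}{2\|\nu\|},\qquad\mu^+=\mu^-+3\eps(\nu-\delta_0).$$
These are probability measures, and their class proportions differ by $3\eps$. Since $\varphi*\mu^-\ge\varphi/2$,
$$\chi^2(\varphi*\mu^+,\varphi*\mu^-)\le18\eps^2\cdot4e^{-2A}=72e^{-A}/M .$$
This gives \eqref{lecam}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For the upper bound, let $r$ and $\Phi$ be as in Proposition~\ref{prop:filter}, and let $\eta>2r$. The sets $\BB(S_k,r)$ are disjoint. Put
$$G(x,x')=\sum_k1_{\BB(S_k,r)}(x)\,g(x',k),\qquad T=\frac{\|\Phi\|}M\sum_{j=1}^M\sigma_jG(X_j+U_j,X_j+V_j).$$
For $Z\in S_k$, the integral in \eqref{filterid} equals $\int g(Z+v,k)\,d\varphi(v)$. So the bias of $T$ is at most $e^{-t}\le\eps/2$. Its variance is at most $e^{A/2}/M=\eps^2e^{-A/2}\le\eps^2/16$. By Chebyshev's inequality, $(M,\eps)$ resolves $\eta$.

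For the lower bound, let $b_j$ be as in Proposition~\ref{prop:low2}. If $t<b_1$, then $L\le(1+2C_0)A$. So $\int_A^Lds/n(Cs)\le t/n(16L)$, and Proposition~\ref{prop:low1} suffices.

Otherwise choose $J\ge1$ with $b_J\le t<2b_J$. Then $L\le2t<4b_J$. Let $J'=J+j_0$, where $j_0$ is the least integer with $2^{j_0}\ge\max(64/\kappa,4C_0)$. Then $\kappa b_{J'}\ge16L$, so \eqref{rank} and Proposition~\ref{prop:low1} give
$$\sqrt{b_{J'}v(b_{J'})}\le\frac{b_{J'}}{n(\kappa b_{J'})}\le\frac{Ct}{n(16L)}\le C\eta^* .$$
Since $d$ is nonincreasing, Proposition~\ref{prop:low2} gives $\sum_{j=1}^{J'-1}b_jd(b_j)\le C\eta^*$. By \eqref{hardy}, with $b_1$ in place of $b$,
$$\int_{b_1}^{2b_{J'}}\frac{ds}{n(4s)}\le\sum_{j=1}^{J'}\frac{b_j}{n(4b_j)}\le C\eta^* .$$
The range of integration contains $[2C_0A,2C_0L]$. A change of variable completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bv}]
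By Fubini's theorem, $\int_1^\infty\Omega(u)u^{-2}du=\int_0^\infty\min(1,1/n(s))\,ds$. So (b) says that $\int_1^\infty ds/n(s)<\infty$. This follows from (a) by \eqref{hardy} with $J=\infty$. It implies (a), because $d(s)$ and $\sqrt{\tr\Sigma/s}$ are both at most $1/n(\kappa s)$.

Lemma~\ref{lem:trunc}, with $b$ large, shows that (a) implies (c). If (c) holds, Lemma~\ref{lem:tofilter} gives an $(\eta/3,0)$-filter $\Phi$. The estimator $T$ above is then unbiased, and (d) holds with $B=2\|\Phi\|$. Clearly (d) implies (e).

It remains to show that (e) fails if (a) fails. Put $R=6\sqrt q$. We claim that there is a unit vector $\mathbf e$ such that the fixed set $H=\{x:x\cdot\mathbf e\ge3,\ |x|\le4R\}$ supports measures $\nu$ of total mass one for which $\chi^2(\nu*\varphi,\varphi)$ is arbitrarily small.

Suppose first that $\Sigma$ has a unit eigenvector $\mathbf e$ with eigenvalue $h>0$. Let $\nu=p_k(\delta_{R\mathbf e/k})$, which lives on the segment from $R\mathbf e$ to $2R\mathbf e$. The measure $\nu-\delta_0$ is divisible by $(\delta_0-\delta_{R\mathbf e/k})^k$. So the moments $m_l=\int(x\cdot\mathbf e)^ld\nu$ vanish for $1\le l<k$, and $|m_l|\le8^k(2R)^l$ for all $l$. The centered Gaussian law $\gamma$ of variance $h$ on $\RR\mathbf e$ is a factor of $\varphi$. Hence
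$$\chi^2(\nu*\varphi,\varphi)\le\chi^2(\nu*\gamma,\gamma)=\sum_{l\ge1}\frac{m_l^2}{h^l\,l!}\le64^k\sum_{l\ge k}\frac{(4R^2/h)^l}{l!},$$
which tends to $0$ as $k\to\infty$.

Suppose next that $\int_{|x|\le1}|x|\,d\Lambda=\infty$. For one of the cones $\Gamma$ used above, the masses $\lambda_i$ of the shells $\Gamma\cap\{2^{-i-1}<|x|\le2^{-i}\}$ satisfy $\sum_{i\ge1}\lambda_i2^{-i}=\infty$. This remains true if we keep only the indices $i\ge i_0$ with $\lambda_i\ge400i$. For large $i_0$, we can therefore choose integers $k_i\in[i,\lambda_i/400]$, for finitely many such $i$, so that $R\le\sum k_i2^{-i}\le2R$. Indeed, take the largest admissible values until the sum reaches $R$, and then lower the last value as far as possible while keeping the sum at least $R$. The excess is at most $i2^{-i}\le R$. Apply Lemma~\ref{lem:move} to the restrictions of $\Lambda$ to these shells. It gives $\nu$ supported on $H$ with $\chi^2(\nu*\varphi,\varphi)\le\exp(2e^{-i_0})-1$. This proves the claim.

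Now let $S_1=\BB(0,1)$ and $S_2=\BB(H,1)$. Let $\mu^-$ be uniform on $S_1\cup S_2$ and $\upsilon$ uniform on $S_1$, so that $\mu^-\ge c\upsilon$. Given $B$, put
$$\mu^+=\mu^-+3BM^{-1/2}(\nu-\delta_0)*\upsilon .$$
The class proportions differ by $3B/\sqrt M$, and $\chi^2(\varphi*\mu^+,\varphi*\mu^-)\le CB^2\chi^2(\nu*\varphi,\varphi)/M$. Choose $\nu$, independently of $M$, so that this is at most $1/(2M)$. For large $M$ we have $\mu^-/2\le\mu^+\le2\mu^-$. Then \eqref{lecam} holds with $\eps=B/\sqrt M$, so (e) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Here $A\ge(p-2)t/2$ and $L\le pt$. For small $\eps$, \eqref{law} gives
$$\frac{ct}{n(Cpt)}\le\eta^*\le\frac{Ct}{n(c(p-2)t)} .$$
It remains to note that $\limsup_{s\to\infty}s/n(s)=\ell$. This holds because $\Omega(n(s))=s$ whenever $n(s)$ is finite, and $n(s)<u$ whenever $s<\Omega(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
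We use the Vapnik--Chervonenkis inequality four times. Each time we condition on the earlier stages and allow failure probability $\delta/4$. Let $\mu^*$ be the law of $Z$.

The first marginal of $\tau$ is a probability measure on $\BB(0,r)$, and balls have VC dimension $q+1$. So \eqref{filterid} and the choice of $M_0$ give, for all $x$,
$$\mu^*(\BB(x,r))-\m/50\le F(x)\le\mu^*(\BB(x,3r))+\m/50 .$$
Hence $\bigcup_kS_k\subseteq\G\subseteq\bigcup_k\BB(S_k,3r)$. Each set $\G\cap\BB(S_k,3r)$ is connected in the graph, since $S_k$ is connected. Different such sets are at least $4r$ apart. This proves (i). It also shows that the sets $\U_k$ are disjoint and that $\U_k\supseteq\BB(S_k,r)$.

Let $a_{k,y}$ be the average of $\sigma_j1_{Y_j=y}$ over $I_k$, and let $\theta_k=B_0|I_k|/M_0$. Each of the families $\{\U_k\times\{y\}\}$ and $\{\U_k\times\Y\}$ consists of disjoint sets, and so has VC dimension at most one. The filter error, the remainder $\mu_0$, and the sampling error each contribute at most $\m/100$. Therefore, for all $k$ and $y$,
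$$\big|\theta_ka_{k,y}-\|\mu_k\|1_{y=y_k}\big|\le0.03\,\m,\qquad\big|\theta_ka_k-\|\mu_k\|\big|\le0.03\,\m .$$
As $\|\mu_k\|\ge\m$, we get $a_k>0$, $a_{k,y_k}\ge0.9a_k$, and $a_{k,y}\le0.1a_k$ for $y\ne y_k$. For each $k$, with probability at least $1-\delta/(4K)$, the average vote for every $y$ is within $a_k/4$ of $a_{k,y}$. Then $\hat y_k=y_k$. Also $1\le1/a_k\le2\theta_k/\mathfrak w$ and $\sum_k\theta_k\le B_0$. This bounds the number of queries and proves (ii).

For (iii), apply \eqref{filterid} with $G(x,x')=\sum_k1_{\U_k}(x)1_E(x',y_k)$. For $Z\in S_k$, the integral there equals $\varphi\{v:(Z+v,y_k)\in E\}$. For any $Z$, it is at most $2$ in absolute value. So the bias of $\widehat P(E)$ is at most $\eps^2+3\|\mu_0\|$. Uniformly in $E$, the deviation from the mean is at most $C\|\Phi\|\sqrt{(D+\log(1/\delta))/M}$, and $\|\Phi\|\le\eps\sqrt M$.
\end{proof}

\section{Conclusions}

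The source separation view of classification extends to classes which overlap because of noise. For every infinitely divisible noise, the least separation that unlabeled data can resolve is given by one integral of the visible bandwidth $n(s)$. The integral converges at infinity exactly for noise of bounded variation. In that case a finite filter removes the overlap completely, and a bounded number of label queries gives the rate of fully supervised learning. We have assumed throughout that the noise is known. We have not determined the sharp dependence on the dimension or on the diameter of the classes.

\appendix
\section{Constructing the band-limited filter}\label{sec:appendix}

Here we deconvolve the first coordinate up to a frequency $W$, while keeping the law of the noise in the second coordinate. No smoothness of $\varphi$ is available for the second task. We achieve it by extrapolating from noises that can be added to the data.

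\begin{lemma}\label{lem:band}
Let $W>0$, $t\ge C$, and $\Theta=\overline\Omega(W)$. There is a $(Ct/W,e^{-t})$-filter of norm at most $e^{C(\Theta+t)}$.
\end{lemma}

\begin{proof}
A shift of $\varphi$ by $a$ is compensated by shifting the filter by $(-a,0)$. So we may assume that $\hat\varphi=e^\Psi$, where
$$\Psi(\xi)=-\tfrac12\,\xi\cdot\Sigma\xi+\int\big(e^{i\xi\cdot x}-1-i\xi\cdot x\,1_{|x|\le1/W}\big)d\Lambda(x).$$
We write $(u,\xi)$ for the frequency variables on $\RR^q\times\RR^q$. The transform of $\varphi^\Delta$ is $e^{\Psi(u+\xi)}$.

\emph{Step 1: a localized kernel.} Let $k=\lceil t\rceil$ and $\lambda=W/(2k\sqrt q)$. Let $\rho$ be the probability measure with density proportional to $\prod_{j=1}^q(\sin(\lambda x_j)/(\lambda x_j))^{2k}$. Then $\hat\rho(u)=0$ for $|u|>W$. Since $\int(\sin y/y)^{2k}dy\ge c/\sqrt k$, we have $\rho(|\lambda x_j|>e)\le C\sqrt k\,e^{-2k}$. Hence $\rho(|x|>Ct/W)\le e^{-t}/4$. It suffices to find $\Phi$ with the stated norm and
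\begin{equation}\label{goal}
\|\Phi*\varphi^\Delta-\rho\otimes\varphi\|\le e^{-t}/2 .
\end{equation}
Indeed, we can then take $\tau=\rho'\otimes\varphi$, where $\rho'$ is $\rho$ conditioned on $\BB(0,Ct/W)$.

\emph{Step 2: splitting the exponent.} Fix a real Schwartz function $\chi_1$ whose transform is $1$ on the unit ball, and let $\chi(x)=W^q\chi_1(Wx)$. For $j=1,\dots,q$, put $D_j=-D_{q+j}=W^{-1}\partial_j\chi\otimes\delta_0$ and
\begin{align*}
\beta_j(\xi)&=iW(\Sigma\xi)_j+W\int_{|x|\le1/W}x_j^+(e^{i\xi\cdot x}-1)\,d\Lambda,\\
\beta_{q+j}(\xi)&=W\int_{|x|\le1/W}x_j^-(e^{i\xi\cdot x}-1)\,d\Lambda .
\end{align*}
Define also
$$R=-\tfrac12(\nabla\cdot\Sigma\nabla\chi)\otimes\delta_0-\int\big[\chi(\cdot-x)-\chi+1_{|x|\le1/W}\,x\cdot\nabla\chi\big]\otimes\delta_x\,d\Lambda(x).$$
We have $\|D_l\|\le C$, and Taylor's formula gives $\|R\|\le C\Theta$. For $|u|\le W$,
$$\hat D_j=-iu_j/W,\qquad\hat R=\tfrac12\,u\cdot\Sigma u-\int e^{i\xi\cdot x}\big(e^{iu\cdot x}-1-iu\cdot x\,1_{|x|\le1/W}\big)d\Lambda .$$
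Therefore
\begin{equation}\label{split}
\hat R(u,\xi)+\Psi(u+\xi)=\Psi(\xi)-\sum_{l=1}^{2q}\hat D_l(u)\beta_l(\xi),\qquad|u|\le W .
\end{equation}
It remains to cancel the factors $\exp(-\hat D_l\beta_l)$.

\emph{Step 3: an expansion.} Fix $l$ and omit it from the notation. For $s\ge0$, $e^{s\beta}$ is the transform of an infinitely divisible law $P_s$. We claim that there are measures $G_k$ on $\RR^q$ with
\begin{equation}\label{chaos}
\hat G_k=\frac{\beta^k}{k!}\,e^{\Psi/(4q)},\qquad\|G_k\|\le\frac{(4q\Theta)^{k/2}}{\sqrt{k!}},\qquad k\ge0 .
\end{equation}
Take $l=j\le q$. The case $l=q+j$ is the same, with $x_j^-$ and no Gaussian shift. Realize a variable $N'$ with exponent $\Psi/(4q)$ from a Gaussian vector of covariance $\Sigma'=\Sigma/(4q)$ and a Poisson process of intensity $\Lambda'=\Lambda/(4q)$. Let $h$ be $4qW$ times the $j$-th coordinate vector, and $f(x)=4qWx_j^+1_{|x|\le1/W}$. Shift the Gaussian mean by $s\Sigma'h$ and multiply the intensity by $1+sf$, keeping the compensator fixed. The exponent of $N'$ becomes $s\beta+\Psi/(4q)$.

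By the density formulas for Gaussian vectors and Poisson processes (see \cite[Section 33]{Sato}), the new probability law has a density $\mathcal L_s$ with respect to the old one, and
$$\EE\,\mathcal L_s\mathcal L_{s'}=e^{\theta ss'},\qquad\theta=h\cdot\Sigma'h+\int f^2d\Lambda'\le4q\Theta .$$
The case $\theta=0$ is trivial. If $\theta>0$, the vectors $(s^k\sqrt{\theta^k/k!})_{k\ge0}$, $s\ge0$, have the same inner products as the $\mathcal L_s$, and span a dense subspace of $\ell^2$. So $\mathcal L_s=\sum_ks^kL_k$ in $L^2$, with $\EE L_k^2=\theta^k/k!$. This is the Wiener--It\^o expansion. Put $G_k(E)=\EE[L_k1_E(N')]$. Comparing powers of $s$, and using the Schwarz inequality, we get \eqref{chaos}.

\emph{Step 4: extrapolation.} Regard $P_s$ and $G_k$ as measures in the second variable. Then $P_s*G_0=\sum_ks^kG_k$. Put $G(\pm D)=\sum_k(\pm D)^k*G_k$. Its transform is $\exp(\pm\hat D\beta+\Psi/(4q))$. Since $\sum_kx^k/\sqrt{k!}\le\sqrt2\,e^{x^2}$, we have $\|G(\pm D)\|\le2e^{C\Theta}$.

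For an integer $p\ge1$, let $\ell_0,\dots,\ell_p$ be the Lagrange polynomials for the nodes $s_i=i/p$, and put
$$H=\sum_{i=0}^p\ell_i(D)*P_{s_i}.$$
With $C_1=2e(1+\|D\|)$,
$$\|H\|\le\sum_i\|\ell_i(D)\|\le\sum_i\frac{(1+\|D\|)^pp^p}{i!\,(p-i)!}\le C_1^p .$$
Interpolation reproduces polynomials of degree at most $p$, so
$$H*G_0-G(D)=\sum_{k>p}\Big(\sum_is_i^k\,\ell_i(D)-D^k\Big)*G_k .$$
By \eqref{chaos}, the norm of this measure is at most $\sum_{k>p}2C_1^k(4eq\Theta/k)^{k/2}$. This is at most $e^{-p}$ if $p\ge C\Theta$.

\emph{Step 5: the filter.} Restore the index $l$, noting that $G_0$ does not depend on it. Define
$$\Phi=(\rho\otimes\delta_0)*\exp(R)*\prod_{l=1}^{2q}H_l .$$
Since $\hat\rho$ vanishes for $|u|>W$, \eqref{split} shows that
$$\Phi*\varphi^\Delta=(\rho\otimes\delta_0)*\prod_{l=1}^{2q}\big[H_l*G_0*G^{(l)}(-D_l)\big].$$
Each bracket is within $2e^{C\Theta-p}$ of $G^{(l)}(D_l)*G^{(l)}(-D_l)$, which is the probability measure with transform $e^{\Psi(\xi)/(2q)}$. The product of these $2q$ probability measures is $\delta_0\otimes\varphi$. So \eqref{goal} holds with $p=\lceil C(\Theta+t)\rceil$. Finally, $\|\Phi\|\le e^{\|R\|}\prod_l\|H_l\|\le e^{C(\Theta+t)}$.
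\end{proof}

\end{document}
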